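# Graphical Bounds on the Number of Fixed-Value Experiments Needed for Counterfactual Reasoning in Linear Structural Equation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n$ variables follow a Gaussian linear structural equation model with correlated disturbances, so that observational data may not determine its counterfactual distributions. This paper asks how many experiments must be added when each experiment holds a set of variables at fixed values. We answer this question, up to logarithmic factors and for almost all parameter values, for every path diagram without a pair of reciprocal arrows. This class contains all acyclic diagrams. The answer is a graphical quantity $\kappa$, which is defined through odd cycles and is computable in polynomial time. At least $\kappa/3-1$ experiments are necessary, and $O((\kappa+\log n)\log n)$ experiments with randomly chosen targets are sufficient. In particular, polylogarithmically many experiments identify all counterfactual distributions on a family of such diagrams exactly when $\kappa$ is polylogarithmic.

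## 1 INTRODUCTION

Counterfactual questions arise throughout medicine, biology and quality control. An example is "would this batch have met its specification if the furnace had been held at 900 degrees?" When temperature and quality have unobserved common causes, production records do not answer the question, and an experiment is needed. The simplest experiment holds some variables at fixed values and records the others. Such an intervention is called an unconditional plan.

Often no other kind of experiment is available. A gene knockout sets an expression level to zero, and a production trial runs at one setting. Since each new setting is costly, it is important to know how many settings are needed.

Balke and Pearl (1995) showed how to compute counterfactual distributions in linear models. Cai and Kuroki (2005) expressed the counterfactual mean and variance through total effects and observed moments, and Kuroki (2017) extended these formulas to several treatments and to feedback. The remaining task is to identify the total effects. Brito and Pearl (2002) and Foygel et al. (2012) gave graphical conditions under which observation suffices. If the values of the targets are randomized within each experiment, then $O(\log n)$ experiments suffice for every diagram (Hyttinen et al., 2012, 2013). Without such variation, the usual guarantee takes one experiment for each variable (e.g. Liu et al., 2021; Zhang and Li, 2026). Covariances across a few environments have been used under other assumptions, such as uncorrelated random shifts (Rothenhäusler et al., 2015) or independent disturbances (Lee et al., 2026). We know of no earlier characterization, even an approximate one, of the number of unconditional plans that a given diagram requires.

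In this paper, we read the variance formula of Cai and Kuroki (2005) in the opposite direction, as a system of equations for the unknown total effects. A plan supplies one mean for each untreated variable, but it also supplies one covariance for each pair of untreated variables. The number of plans should therefore depend on how many confounded treatments have to share a pair. We define a graphical quantity $\kappa$ which measures this. For Gaussian models without reciprocal arrows, we prove that the number of plans needed for almost all parameter values lies between $\kappa/3-1$ and $O((\kappa+\log n)\log n)$.

We first derive a min-max formula for $\kappa$. It yields the lower bound, by exhibiting directions in which too few plans leave the parameters undetermined. We then show that random plans determine the parameters up to finitely many candidates through the covariances, and that the means select the true candidate. Finally, we derive some properties of the result.

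## 2 LINEAR STRUCTURAL EQUATION MODEL

### 2.1 PATH DIAGRAM

Let $G$ be a graph on $[n]=\{1,\dots,n\}$, $n\ge2$, with arrows $j\to i$ and bidirected edges $i\leftrightarrow j$ between distinct vertices. Write $\mathrm{pa}(j)=\{l:l\to j\}$ and $\mathrm{sib}(j)=\{l:l\leftrightarrow j\}$. An arrow $j\to i$ is a *bow* if $i\leftrightarrow j$ also holds.

Throughout, $G$ has *no reciprocal arrows*: $i\to j$ and $j\to i$ are not both present. Longer directed cycles are allowed.

### DEFINITION 1 (PATH DIAGRAM)

The graph $G$ is a path diagram for $V=(V_1,\dots,V_n)'$ if

$$V=c+AV+\epsilon,\qquad \epsilon\sim N(0,\Omega),\tag{1}$$

where $a_{ij}=0$ unless $j\to i$, and $\omega_{ij}=0$ for $i\ne j$ unless $i\leftrightarrow j$. We require that $\Omega$ be positive definite and that all principal minors of $I-A$ be nonzero. The set of such pairs $(A,\Omega)$ is denoted by $\Theta$. □

The condition on the minors makes the equations uniquely solvable under every unconditional plan. It is automatic when $G$ is acyclic. The set $\Theta$ is open in the space of the free entries, and "almost all" refers to Lebesgue measure on $\Theta\times\mathbb R^n$.

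Let $T=(I-A)^{-1}$, and let $T_J$ consist of the columns of $T$ indexed by $J$. The mean and covariance matrix of $V$ are $\mu=Tc$ and $\Sigma=T\Omega T'$. A prime denotes the transpose and a star the conjugate transpose. The norm of a matrix is its operator norm.

### 2.2 IDENTIFIABILITY FROM UNCONDITIONAL PLANS

An unconditional plan $(J,x_J)$ replaces the equations indexed by $J$ with $V_J=x_J$. Let $V^J$ be the resulting vector, and put $U=[n]\setminus J$. The case $J=\emptyset$ is observation.

Since $(I-A)(V^J-V)$ vanishes on $U$, the vector $V^J-V$ lies in the column space of $T_J$. The matrix $T_{JJ}$ is nonsingular by Jacobi's identity for complementary minors. Hence

$$V^J=V+\tau_J(x_J-V_J),\qquad \tau_J=T_JT_{JJ}^{-1}.\tag{2}$$

The total effect matrix $\tau_J$ and the column space of $T_J$ determine each other. Let $\beta_J$ be the regression coefficient matrix of $V$ on $V_J$. Then $V^J$ has mean and covariance matrix

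$$\mu^J=\mu+\tau_J(x_J-\mu_J),\qquad
\Sigma^J=\mathrm{var}(V\mid V_J)+(\tau_J-\beta_J)\Sigma_{JJ}(\tau_J-\beta_J)'.\tag{3}$$

These are equations (8) and (9) of Cai and Kuroki (2005), written for several treatments.

### DEFINITION 2 (IDENTIFYING DESIGN)

A design of size $m$ is a list of unconditional plans with target sets $J_1,\dots,J_m$. Put $J_0=\emptyset$. The *data* are $(\mu^{J_a},\Sigma^{J_a})$ for $a=0,\dots,m$, which determine the $m+1$ Gaussian distributions. The design *identifies* $G$ if almost every $(A,\Omega,c)$ is the only point of $\Theta\times\mathbb R^n$ with its data. The least size of such a design is denoted by $m(G)$. □

The parameters determine every counterfactual distribution, including those with interval observations and conditional plans. Conversely, the counterfactual means under single-variable plans give each column of $T$ up to scale, and hence give $A$. Thus $m(G)$ is also the number of plans needed to identify all counterfactual distributions.

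We shall need the derivative of the data. With $R_U=(I-A_{UU})^{-1}$, we have $\mu^J_U=R_U(c_U+A_{UJ}x_J)$ and $\Sigma^J_{UU}=R_U\Omega_{UU}R_U'$. The other entries do not depend on the parameters. In the direction $(\dot A,\dot\Omega,\dot c)=(Z,\dot\Omega,0)$,

$$\dot\mu^J_U=R_U(Z\mu^J)_U,\qquad
\dot\Sigma^J_{UU}=R_U\{S_U(Z)+\dot\Omega_{UU}\}R_U',\tag{4}$$

where

$$S_U(Z)=Z_{UU}R_U\Omega_{UU}+(Z_{UU}R_U\Omega_{UU})'.$$

### 2.3 KNOWN RESULTS USED IN THE PROOFS

*Matroid intersection* (Edmonds, 1970). For two matroids on a finite set with rank functions $r_1$ and $r_2$, the largest common independent set has size $\min_Y\{r_1(Y)+r_2(Y^c)\}$. It can be found in polynomial time, given independence tests.

*Matrix Chernoff bound* (Tropp, 2015, Theorem 5.1.1 with $\theta=1$). If $X_j$ are independent positive semidefinite Hermitian $d\times d$ matrices of norm at most 1, then

$$\mathrm E\Big\|\sum_jX_j\Big\|\le 2\Big\|\sum_j\mathrm EX_j\Big\|+\ln d.\tag{5}$$

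*Semialgebraic sets* (Bochnak et al., 1998, Chapter 2). Images and preimages of semialgebraic sets under semialgebraic maps are semialgebraic. Such maps do not increase dimension, and injective ones preserve it. A semialgebraic set of positive measure contains a ball, and a discrete one is finite.

## 3 THE NUMBER OF PLANS

### 3.1 GRAPHICAL CRITERION

For each vertex $j$, put

$$N_j=\mathrm{pa}(j)\cup\mathrm{sib}(j),\qquad C_j=\{i:j\to i\text{ is a bow}\}\subseteq N_j.$$

Let $\mathcal P$ be the set of unordered pairs $il$ of vertices, including the loops $ii$. These pairs need not be edges of $G$.

### DEFINITION 3 (CONGESTION)

A *witness* for $j$ is an undirected graph on $N_j$, with loops allowed, in which every connected component contains an odd cycle or a vertex outside $C_j$. A loop counts as an odd cycle.

The *congestion* $\kappa(G)$ is the least integer $k\ge0$ for which one can choose a witness for every $j$ so that each pair in $\mathcal P$ is an edge of at most $k$ witnesses. □

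Placing a loop at every vertex of $C_j$ gives a witness, so $\kappa(G)\le n-1$. The odd cycle condition is familiar from the identification of a single-factor model with correlated residuals (Stanghellini, 1997; Vicard, 2000). Here each confounded treatment plays the part of a factor, and the treatments compete for pairs.

### THEOREM 1

Let $G$ be a path diagram on $n\ge2$ variables without reciprocal arrows, and let $\kappa=\kappa(G)$.

**(a)** If a design has size $m<\kappa/3-1$, then almost every parameter value lies on a curve of parameter values with the same data.

**(b)** Let $0<\delta<1$ and $m\ge260(\kappa+1+\ln n)\ln(2n^2/\delta)$. Put each vertex into each of $J_1,\dots,J_m$ independently with probability $1/4$. With probability at least $1-\delta$, these target sets give an identifying design for every choice of the fixed values.

**(c)** The number $\kappa$ is computable in polynomial time.

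In particular,

$$\frac{\kappa}{3}-1\ \le\ m(G)\ \le\ \big\lceil520(\kappa+1+\ln n)\ln(2n)\big\rceil .\qquad\square$$

We begin by translating Definition 3 into linear algebra. For $u\in\mathbb R^{C_j}$, set $u_i=0$ when $i\notin C_j$, and define the linear forms

$$f_{j,il}(u)=\begin{cases}u_i+u_l&\text{if }i,l\in N_j,\\0&\text{otherwise.}\end{cases}$$

Consider the equations $f_{j,e}(u)=0$ for the edges $e$ of a graph on $N_j$. A solution alternates in sign along the edges. It can be nonzero on a component exactly when that component is bipartite and contained in $C_j$. Hence the graph is a witness exactly when its forms have rank $|C_j|$. By deleting edges, we may assume that the forms of each witness are a basis.

For $H\subseteq\mathcal P$, put

$$L_j(H)=\{u\in\mathbb R^{C_j}:f_{j,e}(u)=0\text{ for all }e\notin H\}.$$

### LEMMA 1

For an integer $k\ge0$, we have $\kappa\le k$ if and only if

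$$\sum_j\dim L_j(H)\le k|H|\quad\text{for all }H\subseteq\mathcal P.\tag{6}$$

**Proof.** A witness for $j$ has at least $\dim L_j(H)$ edges in $H$. Hence $\kappa\le k$ implies (6).

For the converse, define two matroids on $[n]\times\mathcal P$. A set is independent in the first if, for each $j$, the forms $f_{j,e}$ of its elements $(j,e)$ are linearly independent. It is independent in the second if it uses each $e$ at most $k$ times. Then $\kappa\le k$ exactly when there is a common independent set of size $b=\sum_j|C_j|$.

Given $Y\subseteq[n]\times\mathcal P$, let $H$ be the set of pairs used more than $k$ times in $Y^c$. Let $q$ be the number of elements $(j,e)\in Y^c$ with $e\notin H$. Then

$$r_2(Y^c)=k|H|+q,\qquad r_1(Y)+q\ \ge\ r_1\big([n]\times(\mathcal P\setminus H)\big)=b-\sum_j\dim L_j(H).$$

Under (6), we obtain $r_1(Y)+r_2(Y^c)\ge b$. The matroid intersection theorem completes the proof. □

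Running the matroid intersection algorithm for $k=0,\dots,n-1$ proves Theorem 1(c).

### 3.2 LOWER BOUND

Suppose that $m<\kappa/3-1$, so that $3(m+1)\le\kappa-1$. By Lemma 1 with $k=\kappa-1$, there is a set $H$ such that

$$\sum_j\dim L_j(H)>3(m+1)|H|.\tag{7}$$

Fix a parameter value with $\omega_{ij}\ne0$ on every bow. Write $\Omega=\Delta+\Omega^\circ$, where $\Delta$ is the diagonal part. For vectors $u^j\in L_j(H)$, define

$$z_{ij}=\omega_{ij}u^j_i,\qquad \dot\Omega=-(Z\Delta+\Delta Z').$$

The matrix $Z$ is supported on the bows, and $\dot\Omega$ on their bidirected edges. Hence $(Z,\dot\Omega,0)$ is a direction in the parameter space. It is nonzero whenever some $u^j$ is nonzero.

For each of $J=J_0,\dots,J_m$, impose the linear equations

$$Z_{UU}A_{UU}=0,\qquad Z_{UU}\Omega^\circ_{UU}+\Omega^\circ_{UU}Z_{UU}'=0,\qquad Z\mu^J=0.\tag{8}$$

We count the entries of (8) that are not identically zero in the unknowns $u^j$.

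1. The $(i,l)$ entry of the first matrix is $\sum_{j\in U}z_{ij}a_{jl}$. A nonzero term requires $u_i^j\ne0$ and $l\in\mathrm{pa}(j)$. Since there are no reciprocal arrows, $l\notin C_j$. Thus $l\ne i$ and $f_{j,il}(u^j)=u^j_i\ne0$, which gives $il\in H$.

2. The second matrix is symmetric, and its $(i,l)$ entry is $\sum_{j\in U\setminus\{i,l\}}\omega_{ij}\omega_{lj}f_{j,il}(u^j)$. This vanishes unless $il\in H$.

3. Row $i$ of $Z$ vanishes unless $ii\in H$, because $f_{j,ii}(u^j)=2u_i^j$.

Each non-loop in $H$ therefore contributes at most three equations for each $J$, and each loop at most two. By (7), all these equations have a common nonzero solution.

For this solution, the first equation of (8) gives $Z_{UU}R_U=Z_{UU}$. The second then gives $S_U(Z)=-\dot\Omega_{UU}$. Together with the third equation and (4), this shows that the derivative of all the data vanishes.

The data are a rational function of the parameters, so their Jacobian attains its maximal rank on an open set of full measure. We have shown that this rank is smaller than the number of parameters. By the constant rank theorem, every point of that set lies on a curve along which the data are constant. This proves Theorem 1(a). □

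### 3.3 UPPER BOUND

For given target sets, define the covariance map

$$\psi(A,\Omega)=(\Sigma^{J_0},\dots,\Sigma^{J_m}).$$

It depends neither on $c$ nor on the fixed values. We first show that, with high probability, its derivative is injective at some point. We then use the means to obtain uniqueness. In sums over $j$, vertices with $C_j=\emptyset$ are omitted.

#### 3.3.1 REDUCTION TO A LINEAR SYSTEM

Améndola et al. (2020) studied diagrams without bows through the Jacobian at $A=0$, $\Omega=I$. At that point the bows are invisible, so we expand one order further.

### LEMMA 2

Let $\zeta_{ij}=\zeta_{ji}$, $i\ne j$, be nonzero complex numbers. Suppose that the system

$$\sum_{j\in J_a}\zeta_{ij}\zeta_{lj}\,f_{j,il}(u^j)=0\qquad(a=1,\dots,m;\ \ i,l\notin J_a)\tag{9}$$

in the unknowns $u^j\in\mathbb C^{C_j}$ has only the zero solution. Then the derivative of $\psi$ is injective at some point of $\Theta$.

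**Proof.** Let $A_1$ be supported on the arrows, let $\Omega_1$ be symmetric and supported on the bidirected edges, and put $\Phi=A_1+\Omega_1$. For $Z$ supported on the arrows, consider the system

$$\begin{aligned}
z_{il}+z_{li}&=0&&(i\ne l,\ l\notin\mathrm{sib}(i)),\\
Z_{UJ}\Phi_{JU}+(Z_{UJ}\Phi_{JU})'&=0&&(J=J_1,\dots,J_m).
\end{aligned}\tag{10}$$

Since there are no reciprocal arrows, the first line says that $Z$ is supported on the bows.

Choose $(\Omega_1)_{jl}=\zeta_{jl}$ for $l\in\mathrm{sib}(j)$ and $(A_1)_{jl}=\zeta_{jl}$ for $l\in\mathrm{pa}(j)\setminus\mathrm{sib}(j)$, with all other entries zero. Then $\Phi_{jl}=\zeta_{jl}$ for $l\in N_j$, and $\Phi_{jl}=0$ otherwise. The substitution $z_{ij}=\zeta_{ij}u_i^j$ turns the second line of (10) into (9). Thus (10) has full column rank for this complex choice. Its minors are polynomials in the entries of $A_1$ and $\Omega_1$, so it also has full column rank for some real choice. Fix such a choice.

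For small $t\ne0$, the point $(tA_1,I+t\Omega_1)$ belongs to $\Theta$. Let $(Z,\dot\Omega)$ lie in the kernel of the derivative of $\psi$ there. By (4), we have $\dot\Omega=-S_{[n]}(Z)$, and consequently

$$\begin{aligned}
S_{[n]}(Z)_{il}&=0&&(i\ne l,\ l\notin\mathrm{sib}(i)),\\
t^{-1}\{S_{[n]}(Z)_{UU}-S_U(Z)\}&=0&&(J=J_1,\dots,J_m).
\end{aligned}$$

Since $R_U\Omega_{UU}=I+t\Phi_{UU}+O(t^2)$, the coefficients of this system converge to those of (10) as $t\to0$. Full column rank is an open condition. Hence $Z=0$ and $\dot\Omega=0$ when $t$ is small enough. □

#### 3.3.2 BALANCING THE EQUATIONS

Let $F_j$ be the $|\mathcal P|\times|C_j|$ matrix with rows $f_{j,e}$. It has full column rank. The next lemma turns the witnesses into weights on the pairs. Its proof follows the scaling arguments of Barthe (1998) and Forster (2002).

### LEMMA 3

There is a positive diagonal matrix $D$ such that the matrices

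$$B_j=D^{1/2}F_j(F_j'DF_j)^{-1/2}$$

satisfy $B_j'B_j=I$ and $\sum_j(B_jB_j')_{ee}\le\kappa+1$ for every $e\in\mathcal P$.

**Proof.** The identity $B_j'B_j=I$ holds for every positive diagonal $D$. Choose witnesses with edge sets $E_j$, whose forms are bases, such that each $e$ lies in $n_e\le\kappa$ of them. For $y\in\mathbb R^{\mathcal P}$, put $D=\mathrm{diag}(\exp y_e)$ and

$$g(y)=\sum_j\ln\det(F_j'DF_j)-\sum_en_ey_e .$$

By the Cauchy–Binet formula, $\det(F_j'DF_j)\ge d_j^2\exp(\sum_{e\in E_j}y_e)$, where $d_j\ne0$ is the minor of $F_j$ on the rows $E_j$. Thus $g$ is bounded below.

For $\eta>0$, take a minimizer $y$ of $g(y)+\eta\|y\|^2$. It satisfies $\eta\|y\|^2\le g(0)-\inf g$ and $\nabla g(y)=-2\eta y$. Hence $\|\nabla g(y)\|\le1$ when $\eta$ is small. The claim follows from

$$\partial g/\partial y_e=\sum_j(B_jB_j')_{ee}-n_e.\qquad\square$$

Since $j\notin N_j$, row $e$ of $B_j$ vanishes whenever $j\in e$. Given numbers $\zeta_{ij}=\zeta_{ji}$ of modulus 1, obtain $K_j$ from $B_j$ by multiplying each remaining row $il$ by $\zeta_{ij}\zeta_{lj}$. Then $K_j^*K_j=I$.

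For $J\subseteq[n]$, let $Q_J$ be the coordinate projection of $\mathbb C^{\mathcal P}$ onto the pairs disjoint from $J$. From now on, a random set $J$ contains each vertex independently with probability $1/4$.

### LEMMA 4

The numbers $\zeta_{ij}$ can be chosen so that

$$\Big\|\sum_jK_jK_j^*\Big\|\le\lambda,\qquad\text{where }\lambda=26(\kappa+1+\ln n).$$

**Proof.** Take the $\zeta_{ij}$, $i<j$, independent and uniform on the unit circle. Put

$$\Gamma=\sum_jK_jK_j^*,\qquad\Gamma_J=\sum_{j\in J}Q_JK_jK_j^*Q_J .$$

First fix $J$. The term $j$ of $\Gamma_J$ involves only the $\zeta_{ij}$ with $i\notin J$, so the terms are independent. Each has norm at most 1. Its expectation is diagonal, because the monomials $\zeta_{ij}\zeta_{lj}$ for distinct pairs $il$ are orthonormal. By Lemma 3, the sum of these expectations has norm at most $\kappa+1$. Since $|\mathcal P|\le n^2$, inequality (5) gives

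$$\mathrm E_\zeta\|\Gamma_J\|\le2(\kappa+1+\ln n).\tag{11}$$

Next fix $\zeta$ and let $J$ be random. The diagonal matrix $\bar Q=\mathrm EQ_J$ has entries at least $9/16$. The matrix $Q_JK_j$ does not depend on whether $j\in J$, and its mean is $\bar QK_j$. The inequality $\mathrm E(XX^*)\succeq(\mathrm EX)(\mathrm EX)^*$ therefore gives

$$\mathrm E_J\Gamma_J\succeq\tfrac14\bar Q\Gamma\bar Q .$$

Hence $\|\Gamma\|\le4(16/9)^2\,\mathrm E_J\|\Gamma_J\|\le13\,\mathrm E_J\|\Gamma_J\|$. Averaging over $\zeta$ and using (11), we obtain $\mathrm E_\zeta\|\Gamma\|\le\lambda$. □

#### 3.3.3 RANDOM TARGET SETS

### LEMMA 5

For $m$ independent random target sets, the derivative of $\psi$ is injective at some point of $\Theta$ with probability at least $1-n^2\exp\{-m/(10\lambda)\}$.

**Proof.** Fix $\zeta$ as in Lemma 4, before drawing the target sets. For $v=(v^j)\in\bigoplus_j\mathbb C^{C_j}$, put

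$$M_Jv=Q_J\sum_{j\in J}K_jv^j .$$

After the substitution $u^j=(F_j'DF_j)^{-1/2}v^j$ and a rescaling of the equations, system (9) becomes $M_{J_a}v=0$ for $a=1,\dots,m$. Lemma 4 gives $\|M_J\|^2\le\lambda$ for every $J$.

Let $\xi_j$ indicate the event $j\in J$. A pair $e$ is disjoint from $J$ with probability at least $9/16$. This event is independent of the $\xi_j$ with $j\notin e$, each of which has variance $3/16$. Thus

$$\mathrm E\|M_Jv\|^2\ \ge\ \frac9{16}\sum_e\mathrm E\Big|\sum_{j\notin e}\xi_j(K_jv^j)_e\Big|^2\ \ge\ \frac{27}{256}\sum_j\|K_jv^j\|^2\ \ge\ \frac{\|v\|^2}{10}.$$

Let $\mathcal X$ be any subspace. The sum of $\|M_Jv\|^2$ over an orthonormal basis of $\mathcal X$ is at most $\lambda$ times the rank of $M_J$ on $\mathcal X$. The expected rank is therefore at least $\dim\mathcal X/(10\lambda)$, that is,

$$\mathrm E\dim(\mathcal X\cap\ker M_J)\le\Big(1-\frac1{10\lambda}\Big)\dim\mathcal X .$$

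Apply this successively to $J_1,\dots,J_m$, conditioning each time on the earlier sets. There are fewer than $n^2$ unknowns, so the solution space of (9) has expected dimension at most $n^2\exp\{-m/(10\lambda)\}$. Markov's inequality and Lemma 2 complete the proof. □

#### 3.3.4 UNIQUENESS

A design satisfies the *pair condition* of Hyttinen et al. (2012) if, for all $i\ne j$, some target set contains $j$ but not $i$.

### LEMMA 6

Suppose that the pair condition holds and that the derivative of $\psi$ is injective at some point. Then the design identifies $G$, for every choice of the fixed values.

**Proof.** Let $d=\dim\Theta$, and let $\Theta_0$ be the set where the derivative of $\psi$ is not injective. Since $\psi$ is rational, $\Theta_0$ lies in the zero set of a nonzero polynomial. Thus $\dim\psi(\Theta_0)<d$.

If $\psi^{-1}(\psi(\Theta_0))$ had positive measure, it would contain a ball. It would then contain a smaller ball, disjoint from $\Theta_0$, on which $\psi$ is injective. The image of that ball would have dimension $d$, which is impossible. Hence, for almost every $(A,\Omega)$, the fiber of $\psi$ through $(A,\Omega)$ avoids $\Theta_0$. This fiber is discrete and semialgebraic, so it is finite.

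Fix such a point, and let $(\tilde A,\tilde\Omega)$ belong to its fiber. Suppose that $\tilde\tau_J=\tau_J$ for every target set $J$. Then $\tilde T_J$ and $T_J$ have the same column space. Intersecting over the target sets that contain $j$, and using the pair condition, we find that the $j$th columns of $\tilde T$ and $T$ are proportional. Thus $I-\tilde A$ is a row rescaling of $I-A$. Both have unit diagonal, so $\tilde A=A$. The moments $\Sigma$ and $\mu$ then determine $\Omega$ and $c$.

Every other point of the fiber therefore has $\tilde\tau_J\ne\tau_J$ for some plan $(J,x_J)$ of the design. By (3), it can reproduce the means only if

$$(\tilde\tau_J-\tau_J)\{x_J-(Tc)_J\}=0 .$$

This confines $c$ to a proper affine subspace. The fiber is finite and does not depend on $c$, so almost every $c$ excludes all its other points. The set of parameter values that are not determined by their data is semialgebraic, hence measurable. By Fubini's theorem it has measure zero. □

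For random target sets, the pair condition fails with probability at most $n^2(13/16)^m\le n^2\exp\{-m/(10\lambda)\}$. By Lemma 5, both hypotheses of Lemma 6 hold with probability at least $1-2n^2\exp\{-m/(10\lambda)\}$. This proves Theorem 1(b), and $\delta=1/2$ gives the stated bound on $m(G)$. □

### 3.4 PROPERTIES

Theorem 1 and its proof have the following consequences.

**(I)** Confounding among the treatments can reduce the number of plans from linear to polylogarithmic. Let $X_1,\dots,X_k$ each have a bow into a response $Y$, with no other edges. Every treatment needs the loop at $Y$, so $\kappa=k$, and at least $k/3-1$ plans are needed. Now add the edges $X_1\leftrightarrow X_2\leftrightarrow\cdots\leftrightarrow X_k$. For $j<k$, the pair $YX_{j+1}$ gives a witness for $X_j$, so $\kappa=1$. For almost all parameter values on the larger diagram, $O(\log^2k)$ plans suffice, although the mean of $Y$ gives only one equation per plan for the $k$ effects.

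**(II)** Counting the bows into each response does not give the answer. Take $q$ responses and one treatment for each set of two responses, with bows into both. Every treatment needs a loop, so $\kappa\ge\binom q2/q$, and at least a constant multiple of $\sqrt n$ plans are needed. Now take one treatment for each triple of a Steiner triple system instead, with bows into its three responses. Each response still receives of the order of $q$ bows. However, the triangles are edge-disjoint witnesses, so $\kappa=1$.

**(III)** No upper bound can depend on $\kappa$ alone. Let $j\to i$ be a bow for all $j<i$. Use loops for $j=1$, and the pairs $\{j-1,i\}$, $i>j$, for $j\ge2$. This gives $\kappa=1$. If $2^m<n$, then two vertices $j<i$ belong to exactly the same target sets. Adding a multiple of column $i$ of $T$ to column $j$ keeps $T$ unit lower triangular and preserves every $\tau_{J_a}$. We can adjust $\Omega$ and $c$ to preserve $\Sigma$ and $\mu$, and then (3) preserves all the data. Hence $m(G)\ge\log_2n$.

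**(IV)** The random design uses only an upper bound on $\kappa$, and the diagram need not be known. Call a parameter value on any diagram *regular* if the covariance map of that diagram has an injective derivative there. There are finitely many diagrams, so only finitely many regular pairs $(A,\Omega)$ have given covariance data. Under the hypotheses of Lemma 6, its proof shows that almost every parameter value on $G$ is the only regular value, over all diagrams, that fits its data.

**(V)** The lower bound also holds when each plan is chosen as a function of the earlier results, provided that the fixed values are rational. There are countably many such designs. Hence, for almost every parameter value, each design of size $m<\kappa/3-1$ admits a second value with the same data. On that second value, the procedure would choose the same plans and see the same results.

## 4 DISCUSSION

The formulas of Cai and Kuroki (2005) reduce counterfactual reasoning in linear models to the identification of total effects. This paper used the same formulas to determine how many unconditional plans this identification requires. For Gaussian models without reciprocal arrows, and for almost all parameter values, the number equals the congestion of the diagram up to a factor $O(\log n)$ and an additive term $O(\log^2n)$. The upper bound uses only means and covariances, so it remains valid for non-Gaussian disturbances with finite variances.

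Several questions remain. First, the constants have not been optimized, and we do not know whether $O(\kappa+\log n)$ plans always suffice. Second, the theorem concerns identification from exact moments. It provides neither an efficient method for solving the moment equations nor a bound on the sample size. Third, reciprocal arrows couple the equations belonging to different vertices, and a corresponding graphical quantity for that case remains to be found.

## REFERENCES

Améndola, C., Dettling, P., Drton, M., Onori, F. and Wu, J. (2020). Structure Learning for Cyclic Linear Causal Models, *Proceedings of the 36th Conference on Uncertainty in Artificial Intelligence*.

Balke, A. and Pearl, J. (1995). Counterfactuals and Policy Analysis in Structural Models, *Proceedings of the 11th Conference on Uncertainty in Artificial Intelligence*.

Barthe, F. (1998). On a Reverse Form of the Brascamp–Lieb Inequality, *Inventiones Mathematicae*, **134**, 335-361.

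Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*, Springer.

Brito, C. and Pearl, J. (2002). A New Identification Condition for Recursive Models with Correlated Errors, *Structural Equation Modeling*, **9**, 459-474.

Cai, Z. and Kuroki, M. (2005). Counterfactual Reasoning in Linear Structural Equation Models, *Proceedings of the 21st Conference on Uncertainty in Artificial Intelligence*. arXiv:1207.1376.

Edmonds, J. (1970). Submodular Functions, Matroids, and Certain Polyhedra, *Combinatorial Structures and Their Applications*, Gordon and Breach, 69-87.

Forster, J. (2002). A Linear Lower Bound on the Unbounded Error Probabilistic Communication Complexity, *Journal of Computer and System Sciences*, **65**, 612-625.

Foygel, R., Draisma, J. and Drton, M. (2012). Half-Trek Criterion for Generic Identifiability of Linear Structural Equation Models, *Annals of Statistics*, **40**, 1682-1713.

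Hyttinen, A., Eberhardt, F. and Hoyer, P. O. (2012). Learning Linear Cyclic Causal Models with Latent Variables, *Journal of Machine Learning Research*, **13**, 3387-3439.

Hyttinen, A., Eberhardt, F. and Hoyer, P. O. (2013). Experiment Selection for Causal Discovery, *Journal of Machine Learning Research*, **14**, 3041-3071.

Kuroki, M. (2017). Counterfactual Reasoning with Disjunctive Knowledge in a Linear Structural Equation Model. arXiv:1707.09506.

Lee, I., Jin, T. and Aragam, B. (2026). Beyond Identifiability: Learning Causal Representations with Few Environments and Finite Samples. arXiv:2603.25796.

Liu, A. et al. (2021). Disentangling Observed Causal Effects from Latent Confounders using Method of Moments. arXiv:2101.06614.

Rothenhäusler, D., Heinze, C., Peters, J. and Meinshausen, N. (2015). backShift: Learning Causal Cyclic Graphs from Unknown Shift Interventions, *Advances in Neural Information Processing Systems*, **28**.

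Stanghellini, E. (1997). Identification of a Single-Factor Model Using Graphical Gaussian Rules, *Biometrika*, **84**, 241-244.

Tropp, J. A. (2015). An Introduction to Matrix Concentration Inequalities, *Foundations and Trends in Machine Learning*, **8**, 1-230.

Vicard, P. (2000). On the Identification of a Single-Factor Model with Correlated Residuals, *Biometrika*, **87**, 199-205.

Zhang, Y. and Li, H. (2026). Causal Network Discovery from Interventional Count Data with Latent Linear DAGs. arXiv:2603.25838.
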